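# SAMPLING WITH INACCURATE TRANSPORTS: SHARP STEIN-RESIDUAL BOUNDS WITHOUT EQUILIBRIUM CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for Stein-fitted tempering assume that near-equilibrium samples are available for fitting the transport. We determine what can be achieved without such samples, even when no transport in the class is accurate. Our sampler is trained on its own weighted runs, with one linear Stein maximization over the class per annealing step. We assume moment bounds along the path and a statistical complexity bound on the class, but no mixing. The total variation error is then essentially at most the mass that a set of initial mass $\eta$ can acquire under the best Stein residual. Training cost is polynomial in $1/\eta$ and the assumed bounds. In the worst case, no algorithm using $o(1/\eta)$ queries does better. In particular, the minimax error at residual length $\mathcal L<\pi$ is $\sin^2(\mathcal L/2)$. A residual bounded above by $R$ permits arbitrary accuracy with $O(e^R)$ runs per sample after training. If the local kernels mix within modes, only the modewise mean of the residual needs this bound, and the number of local moves is proportional to the residual variance. Without local moves, the method also competes with the best route through a graph of annealing distributions.

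## 1 INTRODUCTION

Tempering methods reach a difficult target through a path of distributions that starts from a tractable reference. Parallel tempering (PT) exchanges states along this path, and transport maps can make the exchanges much more likely to succeed (Zhang et al., 2026). CAT-PT (Anonymous, 2026) fits such maps by Stein regression. Its analysis shows that exchange rejection is controlled by the Stein residual, the part of the annealing change that a velocity field leaves unexplained.

That analysis assumes that ordinary PT has already come close to equilibrium during calibration. The sampling problem must therefore be solved once before the transport is guaranteed to help. The natural alternative is to fit each transport on points produced by the preceding ones. A region missed at one level then supplies no data at the next, and its mass may grow unnoticed. Some loss is unavoidable, because a cheap class rarely follows the path exactly. This leads to our question: *given only evaluations of the path, what sampling error does an imperfect Stein residual permit?*

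The difficulty is that the residual is measured under the true annealing distributions, while the learner sees its own distribution. We connect the two by folding down large importance weights. The weighted runs then represent a measure that lies below the true distribution. Its mass changes at a rate that is affine in the velocity, so the learner can maximize this rate without knowing any normalizing constant. The learner consequently loses mass no faster than the best velocity would. That velocity loses only the integral of its residual over the missing part.

We call the resulting method *Folded-Weight Transport* (FWT). Its error obeys a scalar differential equation, and the same equation gives a query lower bound. The size of the Stein features, which typically grows with dimension, affects the training cost polynomially and does not enter this equation.

Under the moment and complexity conditions of Assumption 1, our contributions are:

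- We prove a finite-sample guarantee for misspecified velocity classes, with no mixing assumption (Theorem 1). The fit is explicit for balls in linear classes. Other classes require an optimization oracle.
- We show that the error bound is sharp in the worst case, with total query budgets matching up to a polynomial (Theorem 2).
- We treat multimodal paths with changing mode weights and within-mode mixing (Corollary 3). We also obtain a two-level PT round-trip guarantee without efficient local exploration (Proposition 2).
- Without local moves, we extend the guarantee to the best of possibly exponentially many annealing routes (Theorem 3).

## 2 RELATED WORK

**Parallel tempering.** The round-trip analyses of Syed et al. (2022), Zhang et al. (2026) and Anonymous (2026) assume efficient local exploration. Decomposition arguments give guarantees from within-mode mixing (Woodard et al., 2009; Ge et al., 2018), but involve no learned transport. Our exchange is the nonequilibrium exchange of Ballard & Jarzynski (2009) and Zhang et al. (2026).

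**Transport-accelerated sampling.** Our runs and weights are those of annealed importance sampling with transport (Neal, 2001; Vaikuntanathan & Jarzynski, 2008; Arbel et al., 2021). Existing methods train on a continuity-equation residual (Máté & Fleuret, 2023; Tian et al., 2024) or on reweighted model samples (Nguyen et al., 2026). Albergo & Vanden-Eijnden (2024) bound KL error by the residual loss under the sampler's own law, given accurate free energies. That bound evaluates a trained model and does not say what training will achieve.

Guo et al. (2026) replace mixing assumptions by the Wasserstein action of the path. This action can be exponentially large when mode weights change (Guo et al., 2026; Chen & Liu, 2026), a case that our bound covers.

**Stein methods.** Least-squares fitting of the Stein equation appears in Nüsken (2024) and Anonymous (2026). Maximizing a mean Stein feature is the principle of Stein variational gradient descent (Liu & Wang, 2016). FWT applies that principle with different weights.

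**Ideas used in the analysis.** Fitting one step at a time on the learner's own trajectories follows Ross & Bagnell (2010). Domination by a fixed measure also controls distribution shift in Xie et al. (2023). Weight truncation and approximate rejection are studied by Ionides (2008) and Block & Polyanskiy (2023). Our potential is related to optimized certainty equivalents (Ben-Tal & Teboulle, 2007), and our concave profile resembles the curve of Lovász & Simonovits (1993). The lower bound uses the classical hidden-set argument.

## 3 PROBLEM FORMULATION

Let $\pi_t=\widetilde\pi_t/Z_t$, $t\in[0,1]$, be positive densities on an open set $\mathcal X\subseteq\mathbb R^d$. We can sample from $\pi_0$, and $Z_0=1$. A query at $(t,x)$ returns $\widetilde\pi_t(x)$, $\nabla\log\widetilde\pi_t(x)$ and $\partial_t\log\widetilde\pi_t(x)$. Time derivatives are taken from the right.

We use the ladder $t_k=kh$ with $h=1/K$. The inner product and norm of $L^2(\pi_{t_k})$ are $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$. Without a subscript, $\pi$ denotes the number.

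### 3.1 TRANSPORTED ANNEALING RUNS

Edge $k$ has a class $\mathcal V_k$ of velocity fields. The time-$h$ flow $T_{k,v}$ of each $v\in\mathcal V_k$ is a diffeomorphism of $\mathcal X$, which we can evaluate together with its Jacobian. The Stein operator and residual are

$$\mathcal S_tv=\nabla\cdot v+v^\top\nabla\log\pi_t,\qquad \rho_t^v=\partial_t\log\pi_t+\mathcal S_tv .$$

The incremental weight and its normalized version are

$$\widetilde\omega_{k,v}(x)=\frac{\widetilde\pi_{t_{k+1}}(T_{k,v}x)\,|\det\nabla T_{k,v}(x)|}{\widetilde\pi_{t_k}(x)},\qquad \omega_{k,v}=\frac{Z_{t_k}}{Z_{t_{k+1}}}\widetilde\omega_{k,v}.$$

Level $k$ also has a $\pi_{t_k}$-reversible kernel $P_k$, which may be the identity. Given velocities $v_k$, a *run* starts from $X_0\sim\pi_0$ and $W_0=1$, and sets

$$Y_k\sim P_k(X_k,\cdot),\qquad X_{k+1}=T_{k,v_k}(Y_k),\qquad W_{k+1}=W_k\,\widetilde\omega_{k,v_k}(Y_k). \tag{1}$$

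### 3.2 THE MASS THAT A RESIDUAL CAN CREATE

A *comparator* is a sequence $v_k^\star\in\mathcal V_k$ together with a splitting

$$\rho_{t_k}^{v_k^\star}=a_k+b_k$$

into centered, square-integrable functions. Local moves will handle $b_k$, and reweighting will handle $a_k$. The choice $b_k=0$ is always allowed. The algorithm is told neither the velocities nor the splitting.

The *profile* of $a_k$ is

$$\Phi_k(y)=\sup\{\langle f,a_k\rangle_k:\ 0\le f\le1,\ \langle f,1\rangle_k=y\}.$$

It is the largest rate at which $a_k$ can add mass to a part of the distribution that has mass $y$. Convex combinations of test functions show that $\Phi_k$ is concave. The choice $f=y$ and Cauchy–Schwarz give

$$0\le\Phi_k(y)\le\|a_k\|_k\sqrt{y(1-y)}. \tag{2}$$

For $\eta\in(0,1)$, the *residual mass* is $y_\eta=y(1)$, where

$$y(0)=\eta,\qquad \dot y=\Phi_k(y)\quad\text{on }[t_k,t_{k+1}). \tag{3}$$

The solution is nondecreasing and stays at $1$ if it reaches it. It is unique because $\Phi_k$ is locally Lipschitz on $(0,1)$.

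To measure $b_k$, let $|b|_k\in[0,\infty]$ be the smallest constant such that

$$|\langle P_kf,b\rangle_k|\le|b|_k\big(\|f\|_k^2-\|P_kf\|_k^2\big)^{1/2}\quad\text{for all }f\in L^2(\pi_{t_k}). \tag{4}$$

The *local cost* of the comparator is $\mathcal J=h^2\sum_k|b_k|_k^2$.

## 4 FWT: A SAMPLER THAT CALIBRATES ITSELF

FWT builds the run from the reference toward the target. At each level, one batch sets a weight threshold and a second batch selects the next velocity.

### 4.1 THRESHOLD CALIBRATION

Define a concave cap and its companion function by

$$c(u)=\begin{cases}u,&u\le1,\\ 2-1/u,&u\ge1,\end{cases}\qquad \psi(u)=c(u)-uc'(u)=2(1-1/u)_+ .$$

Given $N$ independent runs up to level $k$, the threshold $\Theta_k$ is the unique solution of

$$\frac1N\sum_{i=1}^N\psi(W_k^i/\Theta_k)=\eta. \tag{5}$$

### 4.2 FOLDED-WEIGHT VELOCITY FITTING

Using $N$ new runs, we choose

$$v_k\in\arg\max_{v\in\mathcal V_k}\ \sum_{i=1}^N\min\Big\{\frac{W_k^i}{\Theta_k},\frac{\Theta_k}{W_k^i}\Big\}\,\mathcal S_{t_k}v(Y_k^i). \tag{6}$$

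With ordinary importance weights, Stein's identity would give this objective mean zero for every $v$. Folding removes weight from the runs that land in undersampled regions. The objective then rewards motion toward those regions.

For a ball $\{\sum_\ell\theta_\ell v^{(\ell)}:|\theta|\le D\}$, the objective has the form $\zeta^\top\theta$, and its maximizer is $D\zeta/|\zeta|$. For other classes, we assume an oracle for (6).

### 4.3 FROZEN PRODUCTION

After training, the maps and thresholds are fixed. A completed run is accepted with probability $c(W_K/\Theta_K)/2$.

**Algorithm 1** Folded-weight transport (FWT)

**Require:** classes $\mathcal V_k$, kernels $P_k$, and parameters $K,N,\eta$.

1. For $k=0,\dots,K$:
   - Simulate $N$ fresh runs up to level $k$ and solve (5).
   - If $k<K$, simulate $N$ fresh runs up to $Y_k$ and choose $v_k$ by (6).
2. Simulate complete runs until one is accepted, and return its endpoint $X_K$.

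Training takes $O(NK^2)$ steps of (1) and $K$ maximizations. Further samples require only step 2.

## 5 THEORETICAL ANALYSIS

We first bound the error of FWT by the residual mass and show that this bound is sharp. We then treat multimodal targets and route selection.

**Assumption 1 (Regular path and classes).** *There are constants $B,\Gamma$ such that the following hold for every $k$.*

1. *The path score belongs to $L^2(\pi_{t_k})$. For every $v\in\mathcal V_k$, the residual $\rho_{t_k}^v$ is centered and has norm at most $B$.*
2. *For every $v\in\mathcal V_k$, $\ \|\sqrt{\omega_{k,v}}-1-\tfrac h2\rho_{t_k}^v\|_k\le\tfrac12B^2h^2$.*
3. *There is a function $\Gamma_k$ with $\|\Gamma_k\|_k\le\Gamma$ such that, for all points $x_i$, scalars $\alpha_i$ and independent uniform signs $\varepsilon_i$,*
$$\mathbb E\sup_{v\in\mathcal V_k}\sum_i\varepsilon_i\alpha_i\mathcal S_{t_k}v(x_i)\le\Big(\sum_i\alpha_i^2\Gamma_k(x_i)^2\Big)^{1/2}.$$

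All moments are taken under the true annealing distributions, so nothing is assumed about the law of the learner's runs. Appendix A gives sufficient conditions that do not depend on $K$.

### 5.1 THE RESIDUAL CONTROLS THE LEARNED SAMPLER

**Theorem 1 (Sampling with a misspecified class).** *Let Assumption 1 hold, and fix any comparator with $\|a_k\|_k\le B$. Let $\eta,\epsilon\in(0,1/2]$ and $\bar y=(1+\epsilon)y_\eta$. Suppose that, for a sufficiently large universal constant $C$,*

$$K\ge\frac{CB^2}{\epsilon\eta},\qquad N\ge C\Big(\frac{\Gamma^2}{\epsilon^4\eta^3}+\frac{K^2\log(K/\epsilon)}{\epsilon^2\eta^4}\Big),\qquad \mathcal J\le\frac{\epsilon^2\eta^3}{C}. \tag{7}$$

*Then, with probability at least $1-\epsilon$ over training:*

1. *The output law $\widehat\pi$ satisfies $\|\widehat\pi-\pi_1\|_{\rm TV}\le\bar y$.*
2. *If $\bar y<1$, the expected number of runs per sample is at most $2\bar y/\{\eta(1-\bar y)\}$.*
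3. *The estimator $\Theta_Kc(W_K/\Theta_K)$ lies in $[0,2\bar yZ_1/\eta]$ and has mean in $[(1-\bar y)Z_1,Z_1]$.*

The growth of errors is governed by $a_k$ alone. The raw path score and the residuals of the other velocities may be much larger. Solving (3) gives three regimes in which no local moves are needed.

**Corollary 1 (Three residual regimes).** *In Theorem 1, take $b_k=0$, so that $a_k$ is the full residual.*

1. *Let $\mathcal L=h\sum_k\|a_k\|_k$ be the residual length. If $\mathcal L<\pi$, the error is at most $\sin^2(\mathcal L/2)+2\sqrt\eta+\epsilon$.*
2. *Suppose $a_k\le\kappa_k$ for constants $\kappa_k$, and put $R=h\sum_k\kappa_k$. Then $\eta=\epsilon e^{-R}/2$ gives error at most $\epsilon$, with at most $6e^R$ expected runs per sample.*
3. *Suppose $\mathbb E_{\pi_{t_k}}e^{\theta a_k}\le e^{\theta^2\sigma_k^2/2}$ for all $\theta>0$, and put $\Sigma=h\sum_k\sigma_k$. Then $\eta=\exp\{-\frac12(\Sigma+\sqrt{2\log(2/\epsilon)})^2\}$ gives error at most $\epsilon$, with at most $2/\eta$ expected runs per sample.*

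Parts 2 and 3 apply even when every flow in the class is inaccurate. For example, suppose that all flows preserve a mode whose mass rises from $0.1$ to $0.9$. Each flow then has error at least $0.8$. If this reweighting is the only unexplained change, part 2 applies with $R\approx\log 9$.

### 5.2 OPTIMALITY OF THE RESIDUAL MASS

Equation (3) describes a small set that gains mass as quickly as the residual allows. Such a set can be hidden from any algorithm.

**Theorem 2 (Query lower bound).** *Let $\Phi_k$ be any concave functions with $0\le\Phi_k(y)\le B_0\sqrt{y(1-y)}$. Let $\eta=1/m$ for an integer $m\ge2$, and suppose that (3) gives $y_\eta\le1-\eta$. There are $m$ annealing paths with a common reference such that:*

1. *Each satisfies Assumption 1 with $\mathcal V_k=\{0\}$, $\Gamma=0$ and $B=2B_0\eta^{-1/4}$, and its residual profiles are at most $\Phi_k$.*
2. *Every randomized algorithm making at most $Q$ queries has total variation error at least $y_\eta-(Q+1)\eta$ on one of them.*

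The lower bound holds although the best velocity is known in advance. FWT attains the same error without knowing it, at a polynomially larger budget. For the $L^2$ residual used by CAT-PT, the two bounds give an exact value.

**Corollary 2 (Minimax error).** *Fix $\mathcal L\in(0,\pi)$ and $\alpha\in(0,1)$. Consider paths that satisfy Assumption 1 and have residual length at most $\mathcal L$ on every uniform ladder. Error $\sin^2(\mathcal L/2)+\alpha$ is achievable with $\mathrm{poly}(B,\Gamma,1/\alpha)$ queries. No fixed query budget achieves error $\sin^2(\mathcal L/2)-\alpha$ on all such paths, even for $B=\mathcal L$ and $\Gamma=0$.*

Thus residual length alone guarantees a nontrivial error exactly when it is below $\pi$. The choice of objective matters for attaining this guarantee.

**Proposition 1 (Self-calibrated least squares can fail).** *For every $\alpha\in(0,1/4)$, even $K$ and $N\ge2$, there is a path on $\mathbb R$, with classes of translations and no local moves, that has the following properties. Assumption 1 holds with $B,\Gamma\le\mathrm{poly}(1/\alpha)$, independently of $K$ and $N$, and the residual length is $O(\sqrt\alpha)$. Suppose (6) is replaced by minimizing the sample variance of $\partial_t\log\widetilde\pi_t+\mathcal S_tv$, with any positive weights. Then, with probability at least $1-\alpha$, the learned flow has total variation error $1-O(\alpha)$.*

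### 5.3 MULTIMODAL TARGETS AND GLOBAL COMMUNICATION

Local moves allow the residual to be large within each mode. Partition $\mathcal X$ into countably many modes, and let $\mathsf E_k$ be conditional expectation given the mode under $\pi_{t_k}$. Suppose that $\pi_{t_k}$-reversible kernels $Q_k$ satisfy

$$\gamma\|f-\mathsf E_kf\|_k^2\le\langle f,(I-Q_k)f\rangle_k\quad\text{for all }f. \tag{8}$$

This holds when the restriction of $Q_k$ to each mode has spectral gap at least $\gamma$. The kernels need never cross between modes.

**Corollary 3 (Production cost at the residual scale).** *Let Assumption 1 and (8) hold. Suppose some velocities $v_k^\star\in\mathcal V_k$ have residuals $\rho_k^\star$ with $\|\rho_k^\star\|_k^2\le r$ and $\mathsf E_k\rho_k^\star\le\kappa_k$. For $\epsilon\le1/2$, put*

$$R=h\sum_k\kappa_k,\qquad \eta=\tfrac12\epsilon e^{-R},\qquad n=\frac{Cr}{\gamma\epsilon^2\eta^3}.$$

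*Take $K\ge2n$, let $K$ and $N$ satisfy (7), and use $P_k=(1-n/K)I+(n/K)Q_k$. With probability at least $1-\epsilon$, FWT has error at most $\epsilon$ and uses, in expectation,*

$$O\Big(e^R+\frac{r\,e^{4R}}{\gamma\epsilon^5}\Big)$$

*local moves and density evaluations per production sample.*

Ambient dimension does not appear in this count. Each run also applies $K$ maps, which require no target queries when the fields are specified independently of the target.

The trained run also defines an exact PT exchange between $\pi_0$ and $\pi_1$. Run (1) forward from the reference state and backward from the target state, obtaining weights $W$ and $W'$. Exchange the endpoints with probability $1\wedge(W/W')$.

**Proposition 2 (Round-trip guarantee).** *On the event of Theorem 1, with $\bar y<1$, this exchange has stationary acceptance*

$$A\ge(1-\sqrt{\bar y})^2\,\eta/\bar y .$$

*Under even–odd scheduling, the stationary two-level sampler has round-trip rate $A/2$ for any invariant local kernels.*

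In the setting of Corollary 3, this gives $A\ge(1-O(\sqrt\epsilon))e^{-R}$.

### 5.4 SELECTING THE ANNEALING ROUTE

Anonymous (2026, Appendix I.2) suggests choosing an annealing path by its residual length. Estimating that length directly requires samples along each candidate path. FWT can compete with the best path without estimating it.

Consider a directed graph with layers $0,\dots,K$ and $n_E$ edges. The first layer contains only the reference, the last contains only the target, and every node is reachable from the reference. Each node carries an unnormalized density. Each edge carries a velocity class and an annealing segment of duration $h$ between its endpoint densities.

For each edge, extend the sampler stored at its tail using (6). Then use a fresh batch to compute the new threshold $\Theta$ from (5), together with the score

$$\widehat S=\frac\Theta N\sum_{i=1}^N\min\{W^i/\Theta,\ \Theta/W^i\}.$$

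Each node stores the incoming sampler with the largest score, along with its threshold.

**Theorem 3 (Best-route guarantee).** *Use no local moves. Fix any route from reference to target whose edges satisfy Assumption 1, and any comparator on it with $b_k=0$. Suppose (7) holds with $\log(n_E/\epsilon)$ in place of $\log(K/\epsilon)$. Then the sampler stored at the target satisfies the conclusions of Theorem 1 with that comparator's residual mass. Training takes $O(n_ENK)$ steps.*

The other edges need no moment or complexity bounds, and their distributions may be intractable.

## 6 CONCLUSION

The Stein residual determines the worst-case error of transported annealing, even when the transport is inaccurate and must be learned without equilibrium samples. Folded weights attain this error through one linear objective per step.

Three limitations remain. The training exponents are not optimized, and $B$ and $\Gamma$ generally grow with dimension. For nonlinear classes, (6) may be computationally hard. Finally, the results are theoretical, and we have not tested FWT numerically.

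## A TECHNICAL SETUP AND ASSUMPTIONS

We assume throughout that suprema over classes and selected maximizers are measurable.

### A.1 SUFFICIENT CONDITIONS FOR ASSUMPTION 1

The centering in condition 1 is Stein's identity under zero boundary flux.

For condition 2, let $T^u$ be the time-$u$ flow of $v$, and let $q_u$ be the density of $\pi_{t_k+u}$ pulled back by $T^u$. Then $\omega_{k,v}=q_h/q_0$. Liouville's formula gives $\partial_u\log q_u=\rho_{t_k+u}^v\circ T^u$ (Anonymous, 2026, Lemma 1). If the residual is continuously differentiable, then

$$\partial_u^2\sqrt{q_u}=(H_{t_k+u}^v\circ T^u)\sqrt{q_u},\qquad H_t^v=\tfrac12(\partial_t+v\cdot\nabla)\rho_t^v+\tfrac14(\rho_t^v)^2 .$$

Taylor's formula and Minkowski's inequality give condition 2 whenever $\sup_{t,v}\|H_t^v\|_{L^2(\pi_t)}\le B^2$.

Condition 3 holds in the following standard cases.

- For the ball in Section 4.2, Jensen's inequality gives $\Gamma_k=D\{\sum_\ell(\mathcal S_{t_k}v^{(\ell)})^2\}^{1/2}$.
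- For a finite class, the sub-Gaussian maximal inequality gives $\Gamma_k=\sqrt{2\log|\mathcal V_k|}\,\max_v|\mathcal S_{t_k}v|$.
- If the Stein features have VC-subgraph dimension $p$, the entropy integral gives $\Gamma_k=O(\sqrt p)\sup_v|\mathcal S_{t_k}v|$ (van der Vaart & Wellner, 1996, Sections 2.2 and 2.6).

### A.2 THE WEIGHT IDENTITY

Unless stated otherwise, $\mathbb E$ averages over a fresh run with the training outcomes held fixed. Put $U_k=W_k/Z_{t_k}$. Change of variables gives

$$\int f\,d\pi_{t_{k+1}}=\int(f\circ T_{k,v})\,\omega_{k,v}\,d\pi_{t_k}. \tag{9}$$

Induction on $k$, using (9) and the invariance of $P_k$, yields

$$\mathbb E[U_kf(X_k)]=\mathbb E[U_kf(Y_k)]=\int f\,d\pi_{t_k}. \tag{10}$$

In particular, $\mathbb EU_k=1$.

## B PROOF OF THEOREM 1: SAMPLING ERROR

We track the mass missing from the folded runs. We first derive a one-step inequality, then bound its error terms, and finally compare it with (3).

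### B.1 MISSING MASS AND THRESHOLDS

Let $M_k=\Theta_k/Z_{t_k}$. Since $0\le c'\le1$, equation (10) shows that there is a function $F_k$ with $0\le F_k\le1$ and

$$\mathbb E[U_kc'(U_k/M_k)f(Y_k)]=\langle F_k,f\rangle_k .$$

Define the missing mass and a potential by

$$z_k=1-\mathbb E[U_kc'(U_k/M_k)],\qquad J_k(M)=1-M\,\mathbb E\,c(U_k/M)+\eta M .$$

Thus $z_k\in[0,1]$, and $z_k=\langle1-F_k,1\rangle_k$ for $k<K$. Differentiation gives $J_k'(M)=\eta-\mathbb E\psi(U_k/M)$, which is nondecreasing, so $J_k$ is convex. The definition of $\psi$ gives

$$J_k(M_k)=z_k+M_kJ_k'(M_k). \tag{11}$$

At level zero, $U_0=1$, so (5) gives $J_0'(M_0)=0$. Hence

$$z_0=\min_MJ_0(M)\le J_0(1)=\eta .$$

Set $\nu=\epsilon\eta^2/(48K)$ and $\lambda=2\nu/\eta$. Let $\mathsf G$ be the event that, in every threshold batch, the empirical distribution function of the weights is uniformly within $\nu$ of the true one. Given the past, each batch fails with probability at most $2e^{-2N\nu^2}$ (Massart, 1990). By (7), $\mathsf G$ has probability at least $1-\epsilon/2$.

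The function $\psi$ has total variation $2$. On $\mathsf G$, equation (5) therefore gives $|J_k'(M_k)|\le2\nu\le\eta/2$. Since $\psi(u)\le u/2$,

$$\eta/2\le\mathbb E\psi(U_k/M_k)\le1/(2M_k).$$

Together with (11) and convexity, this shows that on $\mathsf G$,

$$M_k\le1/\eta,\qquad |J_k(M_k)-z_k|\le\lambda,\qquad J_{k+1}(M_{k+1})\le J_{k+1}(M_k)+\lambda. \tag{12}$$

### B.2 ONE ANNEALING STEP

The fitting error at level $k$ is

$$\Delta_k=\sup_{v\in\mathcal V_k}\langle F_k,\mathcal S_{t_k}v\rangle_k-\langle F_k,\mathcal S_{t_k}v_k\rangle_k\ge0 .$$

**Lemma 1 (Growth of missing mass).** *On $\mathsf G$, we have $z_{k+1}\le z_k+h\Phi_k(z_k)+e_k$, where*

$$e_k=3\lambda+4B^2h^2+h\Delta_k+h|\langle F_k,b_k\rangle_k| .$$

*Proof.* Write $M=M_k$ and $\omega=\omega_{k,v_k}$. The function $\chi(s)=Mc(s^2/M)$ is continuously differentiable. Its second derivative is $2$ for $s^2<M$ and $-6M^2/s^4\ge-6$ for $s^2>M$. Consequently,

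$$\chi(s\sqrt\omega)\ge\chi(s)+2s^2c'(s^2/M)(\sqrt\omega-1)-3s^2(\sqrt\omega-1)^2 .$$

Set $s^2=U_k$, evaluate $\omega$ at $Y_k$, and take expectations. By (10),

$$J_{k+1}(M)\le J_k(M)-2\langle F_k,\sqrt\omega-1\rangle_k+3\|\sqrt\omega-1\|_k^2 .$$

The function $\omega$ has mean one and the residual is centered. Condition 2 of Assumption 1 therefore gives

$$\|\sqrt\omega-1\|_k^2=2\langle1-\sqrt\omega,1\rangle_k\le B^2h^2 .$$

Applying condition 2 again, with $\|F_k\|_k\le1$, we obtain

$$J_{k+1}(M)\le J_k(M)-h\langle F_k,\rho_{t_k}^{v_k}\rangle_k+4B^2h^2 .$$

The path score does not depend on the velocity, so

$$\langle F_k,\rho_{t_k}^{v_k}\rangle_k\ge\langle F_k,a_k+b_k\rangle_k-\Delta_k .$$

Because $a_k$ is centered and $1-F_k$ is admissible in the definition of the profile,

$$-\langle F_k,a_k\rangle_k=\langle1-F_k,a_k\rangle_k\le\Phi_k(z_k).$$

Finally, (12) gives $z_{k+1}\le J_{k+1}(M)+2\lambda$ and $J_k(M)\le z_k+\lambda$. Combining these inequalities proves the lemma. □

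### B.3 FINITE-SAMPLE FITTING ERROR

**Lemma 2 (Fitting error).** *With probability at least $1-\epsilon$, the event $\mathsf G$ holds and*

$$h\sum_k\Delta_k\le\frac{4\Gamma}{\epsilon\sqrt{\eta N}} .$$

*Proof.* Condition on everything before fitting batch $k$, and take expectations over that batch. Put $\alpha_i=U_k^ic'(U_k^i/M_k)$. Since $uc'(u)=\min\{u,1/u\}$, the velocity $v_k$ maximizes

$$\widehat L(v)=\frac1N\sum_i\alpha_i\mathcal S_{t_k}v(Y_k^i).$$

The mean of $\widehat L(v)$ is $L(v)=\langle F_k,\mathcal S_{t_k}v\rangle_k$, so $\sup_vL(v)\le\mathbb E\widehat L(v_k)$. Symmetrization and condition 3 give

$$\mathbb E\Delta_k\le\mathbb E\sup_v\{\widehat L(v)-L(v)\}\le\frac2N\Big(\sum_i\mathbb E[\alpha_i^2\Gamma_k(Y_k^i)^2]\Big)^{1/2}\le2\Gamma\sqrt{\frac{M_k}N}.$$

The last step uses $\alpha_i^2\le M_kU_k^i$ and (10).

It follows that $h\sum_k\Delta_k\mathbf 1\{M_k\le1/\eta\}$ has mean at most $2\Gamma/\sqrt{\eta N}$ over all training. Apply Markov's inequality at level $\epsilon/2$ and intersect with $\mathsf G$. □

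### B.4 ABSORBING THE RESIDUAL BY LOCAL MOVES

The learned maps may differ greatly from those of the comparator, so we need an estimate that holds for all maps. The key fact is that every transport acts isometrically on densities weighted by $U_k^{1/2+i\xi}$. Only local moves change their norm.

**Lemma 3 (Local-move error).** *For any maps and any thresholds with $M_k\le1/\eta$,*

$$h\sum_k|\langle F_k,b_k\rangle_k|\le2\sqrt{\mathcal J/\eta}.$$

*Proof.* For $\xi\in\mathbb R$, define complex functions by

$$g_{0,\xi}=1,\qquad g_{k+1,\xi}\circ T_{k,v_k}=\omega_{k,v_k}^{-1/2+i\xi}\,P_kg_{k,\xi}.$$

Reversibility and (9) show inductively that

$$\mathbb E[U_k^{1/2+i\xi}f(X_k)]=\int g_{k,\xi}f\,d\pi_{t_k},\qquad \mathbb E[U_k^{1/2+i\xi}f(Y_k)]=\int(P_kg_{k,\xi})f\,d\pi_{t_k}.$$

Equation (9) also gives $\|g_{k+1,\xi}\|_{k+1}=\|P_kg_{k,\xi}\|_k$. The nonnegative numbers

$$D_{k,\xi}=\|g_{k,\xi}\|_k^2-\|P_kg_{k,\xi}\|_k^2$$

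therefore telescope, and $\sum_kD_{k,\xi}\le1$. Apply (4) to the real and imaginary parts, and then use Cauchy–Schwarz in $k$. For every $\xi$,

$$h\sum_k\big|\mathbb E[U_k^{1/2+i\xi}b_k(Y_k)]\big|\le h\sum_k|b_k|_k\sqrt{D_{k,\xi}}\le\sqrt{\mathcal J}. \tag{13}$$

We now write the folded weight as a superposition of these powers. Let $G(s)=\min\{e^{s/2},e^{-3s/2}\}$. Then $Uc'(U/M)=\sqrt{MU}\,G(\log(U/M))$. Fourier inversion gives

$$G(s)=\int\widehat G(\xi)e^{i\xi s}\,d\xi,\qquad \widehat G(\xi)=\frac1{\pi(\frac12-i\xi)(\frac32+i\xi)} .$$

Since $|\widehat G(\xi)|\le1/\{\pi(\frac14+\xi^2)\}$, we have $\int|\widehat G|\le2$. Also $\mathbb E[\sqrt{U_k}\,|b_k(Y_k)|]\le\|b_k\|_k$ by (10), so Fubini's theorem gives

$$\langle F_k,b_k\rangle_k=\int\widehat G(\xi)\,M_k^{1/2-i\xi}\,\mathbb E[U_k^{1/2+i\xi}b_k(Y_k)]\,d\xi .$$

Take absolute values, sum over $k$, and apply (13). □

### B.5 COMPARISON WITH THE RESIDUAL MASS

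**Lemma 4 (Concave comparison).** *Suppose $z_k\in[0,1]$, $z_0\le\eta$, and $z_{k+1}\le z_k+h\Phi_k(z_k)+e_k$ with $e_k\ge0$. Then*

$$z_K\le\Big(1+\frac{B^2h/2+\sum_ke_k}\eta\Big)y_\eta .$$

*Proof.* Let $\Psi_k(z)=\min\{1,z+h\Phi_k(z)\}$. This function is concave, vanishes at $0$, and attains its maximum at $1$. It is therefore nondecreasing, and $\Psi_k(z)/z$ is nonincreasing. Considering $z\le y$ and $z>y$ separately, we find that for $s\ge1$,

$$z\le sy\quad\text{implies}\quad\Psi_k(z)\le s\Psi_k(y). \tag{14}$$

Write $x_k=y(t_k)\ge\eta$. We claim that

$$\Psi_k(x_k)\le x_{k+1}+B^2h^2/2. \tag{15}$$

This is clear if $x_k=1$. Otherwise put $\kappa=\Phi_k(x_k)/(1-x_k)$. Concavity gives $\Phi_k(y)\ge\kappa(1-y)$ for $y\ge x_k$. Hence

$$1-x_{k+1}\le(1-x_k)e^{-\kappa h}\le1-x_k-h\Phi_k(x_k)+\frac{h^2\Phi_k(x_k)^2}{2(1-x_k)} .$$

By (2), the last term is at most $B^2h^2/2$, which proves (15).

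If $z_k\le s_kx_k$ with $s_k\ge1$, then $z_{k+1}\le\Psi_k(z_k)+e_k$. To keep the errors additive, we use the subadditive form of (14). Since $\Psi_k(x_k)\le x_{k+1}+B^2h^2/2$, equation (14) gives

$$z_{k+1}\le s_kx_{k+1}+s_k\min\{B^2h^2x_k/2,\ 1-x_{k+1}\}+e_k .$$

Here we used the sharper bound $\Phi_k(x_k)^2\le B^2x_k(1-x_k)$ from (2), together with $\Psi_k\le1$. Take $s_k=\max\{1,z_k/x_k\}$, so that $s_kx_k\le1$. The middle term is then at most $B^2h^2/2$. Dividing by $x_{k+1}\ge\eta$ yields

$$s_{k+1}\le s_k+(B^2h^2/2+e_k)/\eta .$$

Summing from $s_0=1$ proves the lemma. □

*Proof of Theorem 1.* Work on the event of Lemma 2. Lemmas 1–4, equation (12), and $y_\eta\ge\eta$ give $J_K(M_K)\le(1+E/\eta)y_\eta$, where

$$E=6K\lambda+5B^2h+\frac{4\Gamma}{\epsilon\sqrt{\eta N}}+2\sqrt{\mathcal J/\eta}. \tag{16}$$

Only $(3K+1)\lambda$ of the first term is needed here, and the rest is used in Appendix E. Under (7), each of the four terms is at most $\epsilon\eta/4$.

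Put $\delta=1-M_K\,\mathbb E\,c(U_K/M_K)$, which is nonnegative because $c(u)\le u$. We have proved

$$\delta+\eta M_K\le\bar y. \tag{17}$$

For every measurable set $S$, equation (10) gives

$$(1-\delta)\widehat\pi(S)=\mathbb E[M_Kc(U_K/M_K)\mathbf 1_S(X_K)]\le\pi_1(S).$$

Thus $\|\widehat\pi-\pi_1\|_{\rm TV}\le\delta$. A run is accepted with probability $(1-\delta)/(2M_K)$. The estimator in part 3 has mean $(1-\delta)Z_1$ and is at most $2M_KZ_1$. All three conclusions now follow from (17). □

## C PROOFS OF THE SAMPLING AND COMMUNICATION CONSEQUENCES

*Proof of Corollary 1.* For part 1, equation (2) gives $\frac d{dt}\arcsin\sqrt y\le\|a_k\|_k/2$ while $y<1$. Hence

$$\arcsin\sqrt{y_\eta}\le\mathcal L/2+2\sqrt\eta .$$

The function $\sin^2$ is increasing and $1$-Lipschitz on $[0,\pi/2]$, which gives the claim.

For part 2, $\Phi_k(y)\le\kappa_ky$, so $y_\eta\le\eta e^R=\epsilon/2$. Thus $\bar y\le\epsilon$, and the expected number of runs is at most $2(1+\epsilon)e^R/(1-\epsilon)\le6e^R$.

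For part 3, let $f$ be admissible in the definition of $\Phi_k(y)$. Jensen's inequality gives

$$\exp\{\theta\langle f,a_k\rangle_k/y\}\le\langle f,e^{\theta a_k}\rangle_k/y\le e^{\theta^2\sigma_k^2/2}/y .$$

Optimizing over $\theta$ gives $\Phi_k(y)\le\sigma_ky\sqrt{2\log(1/y)}$. Hence $\frac d{dt}\sqrt{2\log(1/y)}\ge-\sigma_k$, and $y_\eta\le\epsilon/2$. The expected number of runs is at most $2\epsilon/\{\eta(1-\epsilon)\}\le2/\eta$. □

*Proof of Corollary 3.* Take $a_k=\mathsf E_k\rho_k^\star$ and $b_k=\rho_k^\star-a_k$. Then $\|a_k\|_k\le B$, $\|b_k\|_k^2\le r$ and $\mathsf E_kb_k=0$. Put $\beta=n/K\le1/2$. By Cauchy–Schwarz and (8),

$$\langle P_kf,b_k\rangle_k^2\le\frac r{\gamma\beta}\langle P_kf,(I-P_k)P_kf\rangle_k\le\frac r{2\gamma\beta}\big(\|f\|_k^2-\|P_kf\|_k^2\big).$$

The second inequality holds because the spectrum of $P_k$ lies in $[0,1]$, where $2x^2(1-x)\le1-x^2$. Therefore $\mathcal J\le r/(2\gamma n)$, and (7) holds.

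As in Corollary 1(2), the error is at most $\epsilon$ and a sample takes at most $6e^R$ runs on average. Each run makes $n$ local moves on average. Between local moves, the density factors in (1) telescope. A run therefore needs two density evaluations per local move and two at its ends. Wald's identity gives the stated cost. □

*Proof of Proposition 2.* The backward run starts from $X_K\sim\pi_1$. It sets $Y_k=T_{k,v_k}^{-1}(X_{k+1})$ and draws $X_k\sim P_k(Y_k,\cdot)$. Reversibility and (9) show inductively that its path law has density $U_K$ relative to the forward path law.

The exchange is thus the Metropolis swap of a forward path and a backward path. It preserves $\pi_0\otimes\pi_1$, and $A=\mathbb E\min\{U,U'\}$ for independent forward copies $U,U'$ of $U_K$.

Write $M=M_K$. The definition of $c$ gives $\delta=\mathbb E[(U-M)_+^2/U]$. By Cauchy–Schwarz, $\mathbb E(U-M)_+\le\sqrt\delta$. Since $\min\{U,U'\}\ge\min\{U,M\}\min\{U',M\}/M$, we obtain

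$$A\ge(1-\sqrt\delta)^2/M .$$

Equation (17) gives the acceptance bound.

With two levels, an exchange is attempted every second sweep. Every accepted exchange after the first completes one round trip. Stationarity therefore gives the rate $A/2$. □

## D LOWER BOUNDS

### D.1 A HIDDEN SET ATTAINS THE RESIDUAL MASS

*Proof of Theorem 2.* Let $S_j=(j-1,j)$ and $\mathcal X=\bigcup_{j=1}^mS_j$, and let $\pi_0$ be uniform. With $y(t)$ from (3), define

$$\widetilde\pi_t^{(j)}=\pi_0\Big(\mathbf 1_{\mathcal X\setminus S_j}+\frac{(1-\eta)\,y(t)}{\eta\,(1-y(t))}\mathbf 1_{S_j}\Big).$$

Then $\pi_t^{(j)}(S_j)=y(t)$. The path score equals $\dot y/y$ on $S_j$ and $-\dot y/(1-y)$ elsewhere, so its norm is at most $B_0$. Its profile at $t_k$ is piecewise linear, with vertices $(0,0)$, $(y(t_k),\Phi_k(y(t_k)))$ and $(1,0)$. By concavity, this profile lies below $\Phi_k$.

To check condition 2, write $y=\sin^2\vartheta$. The square-root density moves along a great circle in $L^2(dx)$ with angle $\vartheta$. Within each edge,

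$$0\le\dot\vartheta\le B_0/2,\qquad \ddot\vartheta=\Phi_k'(y)\dot\vartheta-2\dot\vartheta^2\cot2\vartheta\quad\text{a.e.}$$

On $[\eta,1-\eta]$, concavity gives

$$|\Phi_k'(y)|\le\frac{\Phi_k(y)}{\min\{y,1-y\}}\le\frac{B_0}{\sqrt\eta},$$

and also $|2\cot2\vartheta|\le\sqrt{2/\eta}$. The second derivative of the square-root density therefore has norm at most $|\ddot\vartheta|+\dot\vartheta^2\le2B_0^2/\sqrt\eta$. Taylor's formula proves condition 2.

Now run the algorithm against the constant path $\widetilde\pi_t=\pi_0$. Its queries and output meet at most $Q+1$ of the sets $S_j$. For some $j$, they meet $S_j$ with probability at most $(Q+1)/m$.

On path $j$, the oracle gives the same answers until a query enters $S_j$. The output on that path therefore lies in $S_j$ with probability at most $(Q+1)\eta$, whereas $\pi_1^{(j)}(S_j)=y_\eta$. □

*Proof of Corollary 2.* For the upper bound, we may assume $\sin^2(\mathcal L/2)+\alpha<1$. Apply Corollary 1(1) with $\epsilon=\sqrt\eta=\alpha/6$. This gives $\bar y\le\sin^2(\mathcal L/2)+\alpha/2$, so each run is accepted with probability at least $\eta\alpha/4$. Stopping after polynomially many runs adds at most $\alpha/6$ to the error. Training failure adds at most another $\alpha/6$.

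For the lower bound, use the preceding construction with $\Phi_k(y)=\mathcal L\sqrt{y(1-y)}$ and large $m$. Here $\dot\vartheta=\mathcal L/2$ is constant. On every ladder, the residual length is $\mathcal L$ and $B=\mathcal L$ suffices. For fixed $Q$, the error bound tends to $\sin^2(\mathcal L/2)$ as $m\to\infty$. □

### D.2 FAILURE OF LEAST SQUARES

*Proof of Proposition 1.* Put

$$p(x)=e^{x+\alpha\sin x},\qquad w_a(x)=e^{-(x_+/a)^4},\qquad \ell=\log(1/\alpha).$$

For a small $\theta>0$, define the path, up to a common normalizing factor, by

$$\widetilde\pi_t(x)=\begin{cases}p(x)\,w_\alpha(x)\,\{w_\theta(x)+2t(1-w_\theta(x))\}^2,&t\le1/2,\\ p(x)\,w_\alpha(x-\ell(2t-1)),&t\ge1/2.\end{cases}$$

Use the class $\{0\}$ on the first half and the constant fields in $[-2\ell,2\ell]$ on the second half.

On the first half, $\sqrt{\widetilde\pi_t}$ is affine in $t$. Its $L^2(dx)$ norm is bounded below, and its slope has norm $O(\sqrt\alpha)$ uniformly in $\theta$. The first two derivatives of $\sqrt{\pi_t}$ therefore have norm $O(\sqrt\alpha)$. This bounds both the residual and the remainder in condition 2.

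On the second half, the velocity $v=2\ell$ gives

$$\partial_t\log\widetilde\pi_t+\mathcal S_tv=2\ell(1+\alpha\cos x).$$

Its residual has norm at most $2\ell\alpha=O(\sqrt\alpha)$. For every allowed velocity, the Stein feature, the residual and $H_t^v$ are bounded by fixed polynomials in $\ell$, $1/\alpha$ and $(x-\ell(2t-1))_+/\alpha$. Each moment of the last variable is bounded uniformly under $\pi_t$. Appendix A.1 thus gives $B,\Gamma\le\mathrm{poly}(1/\alpha)$.

Since $\pi_0([0,\infty))=O(\theta)$, we can choose $\theta$ so that $NK$ reference draws are all negative with probability at least $1-\alpha$. At negative points, $\partial_t\log\widetilde\pi_t=0$ for all $t$, so $v=0$ has zero sample variance. It is almost surely the only minimizer, because $\mathcal S_tv=v(1+\alpha\cos x)$ there.

By induction on the level, every fitted map is the identity on this event. The learned flow therefore outputs $\pi_0$. This law gives the negative half-line mass at least $1-\alpha$, whereas $\pi_1((-\infty,0))=O(e^{-\ell})=O(\alpha)$. □

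## E PROOF OF THEOREM 3: ROUTE SELECTION

Every candidate sampler follows some route from the reference, so it satisfies (10). Define $\mathsf G$ using the threshold batches of all $n_E$ edges. It again has probability at least $1-\epsilon/2$. On $\mathsf G$, the bounds (12) hold for every candidate and the sampler that it extends. Their proof did not use Assumption 1.

Consider a candidate at a node with normalizing constant $Z$. Let $M=\Theta/Z$, and let $z$ be its missing mass. The function $u\mapsto\min\{u,1/u\}$ has total variation $2$, so on $\mathsf G$,

$$|\widehat S/Z-(1-z)|\le2\nu M\le\lambda .$$

All candidates at the node share the same $Z$. The stored candidate therefore has missing mass at most $2\lambda$ above that of any other candidate.

Let $z_k$ be the missing mass of the sampler stored at node $k$ of the fixed route. The proof of Lemma 1 and the conditional estimate in Lemma 2 use only (10), (12), fresh batches, and Assumption 1 on the current edge. They therefore apply to this sampler's extension along the route, whichever nodes it visited earlier. Allowing for selection at the next node gives

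$$z_{k+1}\le z_k+h\Phi_k(z_k)+5\lambda+4B^2h^2+h\Delta_k .$$

Apply Lemma 4. Since $(5K+1)\lambda\le6K\lambda$, the total error is still bounded by (16). Hence (17) holds for the sampler stored at the target, and the conclusions of Theorem 1 follow.

Each edge uses two batches of $N$ runs, each with at most $K$ steps. This gives the stated training cost. □
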